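# A Short Proof of the Lower Bounds for Nonconvex-Strongly-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, Guzmán, Kiyavash and He proved that linear-span algorithms need $\Omega(\sqrt{\kappa}\Delta L\epsilon^{-2})$ gradient calls to find an $\epsilon$-stationary point of a *nonconvex-strongly-concave (NC-SC)* minimax problem, and $\Omega(n+\sqrt{n\kappa}\Delta L\epsilon^{-2})$ calls for an averaged smooth sum of $n$ components. Here $L$ is the smoothness constant, $\kappa$ the condition number and $\Delta$ the initial gap. We give short, self-contained proofs of both theorems, with better constants and a wider range of $\epsilon$. The hard instance is a quadratic minus a separable one-sided Huber function. One inner product with the vector $(q^{|i-j|})_i$ bounds its primal gradient from below. This replaces the transition lemma and the inverse-matrix estimates on which earlier proofs depend.

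## 1 Introduction

We study the minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)$$

and its finite-sum version, in which $f=\frac1n\sum_{k=1}^n f_k$. The objective is $L$-smooth and $\mu$-strongly concave in $y$, and no convexity in $x$ is assumed. Write $\kappa=L/\mu$ and $\Phi(x)=\max_y f(x,y)$. Starting from a point whose primal gap is at most $\Delta$, an algorithm must find $x$ with $\|\nabla\Phi(x)\|\le\epsilon$.

Accelerated proximal methods do this with $\sqrt\kappa\Delta L\epsilon^{-2}$ gradient calls, up to logarithmic factors and a cost for dual initialization [7, 13]. The main theorem of Zhang et al. [13, Theorem 3.1] is the matching lower bound. Li et al. [6] obtained it independently.

The difficulty is to make the factors $\sqrt\kappa$ and $\epsilon^{-2}$ multiply. The earlier proofs that we know achieve this in one of two ways (Table 1).

The first uses the transition lemma of Carmon et al. [2, Lemma 3]. The proof of that lemma isolates a stretch of coordinates over which $x$ falls from near $1$ to near $0$. It then balances an estimate for short stretches against another for long ones.

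The second inserts a path of dual variables into each link of a nonconvex chain. It requires estimates for the inverse of the path matrix, correction terms to cancel unwanted curvature, and a gradient bound for the outer chain.

| Proof | Hard instance | Basis of the gradient bound |
|---|---|---|
| Zhang et al. [13] | One chain | Transition lemma of [2] |
| Li et al. [6] | Dual paths inside the chain of [1] | Inverse-matrix estimates, correction terms, gate functions of [1] |
| Wu et al. [12] | Dual paths inside a nonlinear chain | Inverse-matrix estimates, analysis of the outer chain |
| Q. Zhou [16] | Dual paths inside the chain of [2] | Inverse-matrix estimates, correction terms, transition lemma |
| This paper | One chain | One inner product |

*Table 1: Proofs of the $\sqrt\kappa\,\epsilon^{-2}$ dependence. The papers [12, 16] also prove stronger statements, described in Section 1.2.*

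This leads to the question: *can the lower bound be read directly off a single chain, with none of these tools?*

### 1.1 Contributions

- For general NC-SC problems, we prove the lower bound $\sqrt\kappa\Delta L/(64\epsilon^2)$ for every $\kappa\ge1$ (Theorem 1). This contains [13, Theorem 3.1]. The main idea is to choose a nonconvex term whose derivative has constant sign. When the gradient is tested against a positive vector, every nonlinear term that we do not control can then be discarded. A geometric test vector reduces the quadratic part to a single coordinate.
- For averaged smooth finite sums, $n$ copies of the same instance give $\Omega(n+\sqrt{n\kappa}\Delta L\epsilon^{-2})$ when $\kappa\ge2n$ (Theorem 2). This contains [13, Theorem 3.2]. The additive term $n$ needs no separate instance.

The proofs use no result from the literature. The Catalyst upper bounds of [13] are separate results, which we do not revisit.

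### 1.2 Related Work

**Lower bounds for minimax problems.** We keep the outer structure of [13]: a bidiagonal bilinear coupling, an alternating zero-chain in the manner of Ouyang and Xu [10], and a final rescaling. Wu et al. [12] extend the lower bound to arbitrary randomized algorithms for sufficiently large $\kappa$. They also show that, for $\kappa\ge4$ and small $\epsilon$, the complexity is infinite if the dual starting point may be arbitrarily far from optimal. Our instances, like those of [13], start at the exact dual maximizer and do not use that effect.

**Lower bounds for finite sums.** Placing copies of a chain in orthogonal blocks follows [3, 15], and sharing the separable term among the components follows [13]. Han et al. [4] obtained the same rate as [13] by another construction. Q. Zhou [16] has since proved the sharp coefficient $\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}$, and Peng et al. [11] treat proximal oracles. We do not reprove these extensions.

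**Chains and geometric vectors.** A quadratic chain with a separable nonconvex potential is the template of [2]. Examining the first coordinate below a threshold comes from [1]. Geometric sequences appear in Nesterov's strongly convex lower bound [9], and it is classical that the Kac–Murdock–Szegő matrix $(q^{|i-j|})$ has a tridiagonal inverse [5]. Inverses of tridiagonal matrices are used to calibrate blocks in [6, 14]. Replacing a cubic-like force by a piecewise linear one is a familiar device for reaction–diffusion fronts [8]. We have not found the gradient argument of Lemma 2 in earlier work.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $z=(x,y)$. Subscripts on vectors denote coordinates, $z^t$ is the $t$-th iterate, and $\operatorname{supp}(z)$ is the set of nonzero coordinates of $z$. The definitions below are those of [13].

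**Definition 1 (Smoothness).** A differentiable $f$ is *$L$-smooth* if, for all $z,z'$, both $\|\nabla_xf(z)-\nabla_xf(z')\|$ and $\|\nabla_yf(z)-\nabla_yf(z')\|$ are at most $L(\|x-x'\|+\|y-y'\|)$. A family $\{f_k\}_{k=1}^n$ is *$L$-averaged smooth* if, for all $z,z'$,

$$\frac1n\sum_{k=1}^n\|\nabla f_k(z)-\nabla f_k(z')\|^2\le L^2\|z-z'\|^2 .$$

By Jensen's inequality, the mean of an $L$-averaged smooth family is $L$-smooth.

**Assumption 1 (Main Settings).** The function $f$ is $L$-smooth, $f(x,\cdot)+\frac\mu2\|\cdot\|^2$ is concave for every $x$, and $\Phi(0)-\inf\Phi\le\Delta$. In the finite-sum setting, the components are also $L$-averaged smooth.

We denote the maximizer of $f(x,\cdot)$ by $y^*(x)$.

## 3 Lower Bounds for NC-SC Minimax Problems

We fix the oracle model and then treat the two settings in turn. All proofs are in Appendix A.

### 3.1 Framework and Setup

**Function class.** The class $\mathcal F^{L,\mu,\Delta}_{\rm NCSC}$ consists of the functions satisfying Assumption 1, in any finite dimension.

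**Oracle class.** At a query $z^t$, the first-order oracle returns $g^t=\nabla f(z^t)$. For finite sums, the incremental oracle returns $g^t=\nabla f_{k_t}(z^t)$. The index $k_t$ may be chosen adaptively or at random.

**Algorithm class.** A linear-span algorithm starts at $z^0=0$ and chooses $z^{t+1}\in\operatorname{Span}\{z^0,\dots,z^t;g^0,\dots,g^t\}$. We use only the consequence

$$\operatorname{supp}(z^t)\subseteq\bigcup_{s<t}\operatorname{supp}(g^s).\tag{1}$$

Our results therefore hold for every algorithm satisfying (1), that is, for every zero-respecting algorithm.

**Complexity measures.** Let $T_\epsilon(f,\mathtt A)=\inf\{t:\|\nabla\Phi(x^t)\|\le\epsilon\}$. The complexity studied in [13] is

$$\mathrm{Compl}_\epsilon=\sup_{f}\ \inf_{\mathtt A}\ \mathbb E\,T_\epsilon(f,\mathtt A).$$

We exhibit one function $f$ and bound $T_\epsilon$ on every run of every algorithm, which bounds $\mathrm{Compl}_\epsilon$ as well.

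### 3.2 General NC-SC Problems

**Hard instance construction.** Fix an integer $d\ge1$ and a real number $m\ge1$, and put $q=m/(m+1)$. Define $B\in\mathbb R^{d\times d}$, a ramp $\sigma$ and its primitive $\psi$ by

$$(Bx)_i=x_i-qx_{i+1},\qquad \sigma(t)=\min\{1,\max\{0,t\}\},\qquad \psi(t)=\int_0^t\sigma(s)\,ds,$$

with the convention $x_{d+1}=0$. For $x,y\in\mathbb R^d$, let

$$F_d(x,y)=\frac12\langle y,Bx\rangle-\frac{\|y\|^2}{2m^2}-mx_1-\sum_{i=1}^d\psi(x_i).\tag{2}$$

The maximum over $y$ is attained at $y^*(x)=\frac{m^2}{2}Bx$. Hence $y^*(0)=0$, and the primal function is

$$\Phi_d(x)=\frac{m^2}{8}\|Bx\|^2-mx_1-\sum_{i=1}^d\psi(x_i).\tag{3}$$

**Zero-chain construction.** List the coordinates in the order $x_1,y_1,x_2,y_2,\dots,x_d,y_d$. For $t\ge0$, let $\mathcal Z_t$ be the subspace of vectors that vanish after the first $t$ positions. In particular, $x_d=0$ on $\mathcal Z_{2d-2}$.

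**Lemma 1 (Properties of $F_d$).**

(i) *$F_d$ is $1$-smooth and $m^{-2}$-strongly concave in $y$.*

(ii) *If $z\in\mathcal Z_t$, then $\nabla F_d(z)\in\mathcal Z_{t+1}$.*

**Lemma 2 (Properties of $\Phi_d$).**

(i) *If $x_d=0$, then $\|\nabla\Phi_d(x)\|^2>m/8$.*

(ii) *$\Phi_d(0)-\inf\Phi_d\le8d$.*

Part (i) is the central step. We take the first index $j$ with $x_j<1$ and sum the entries of $-\nabla\Phi_d(x)$ with weights $q^{|i-j|}$. The linear term and the ramps before $j$ contribute exactly $m$. The remaining ramps contribute a nonnegative amount, and the quadratic removes less than $m/2$. The weight vector has norm at most $\sqrt{2m}$, which gives the claim.

Thus each link of the chain uses only a constant amount of the initial gap, while the squared gradient norm exceeds $m/8$ until the end is reached. Taking $m=\sqrt\kappa$ and rescaling gives the main theorem.

**Theorem 1 (Lower bound for general NC-SC problems).** *Let $L\ge\mu>0$, $\Delta>0$ and $0<\epsilon^2\le\sqrt\kappa\Delta L/128$. There is an $f\in\mathcal F^{L,\mu,\Delta}_{\rm NCSC}$ with $y^*(0)=0$ such that every run of every linear-span algorithm satisfies*

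$$T_\epsilon(f,\mathtt A)\ge\frac{\sqrt\kappa\,\Delta L}{64\,\epsilon^2}.$$

*In particular, $\mathrm{Compl}_\epsilon=\Omega(\sqrt\kappa\Delta L\epsilon^{-2})$.*

**Remark 1 (Strength and tightness).** Theorem 3.1 of [13] assumes $\epsilon^2\le\min\{\Delta L/6400,\ \sqrt\kappa\Delta L/38400\}$, which implies our hypothesis. In that range, the Catalyst method of [13] matches the bound up to logarithmic factors on instances with $y^*(0)=0$.

### 3.3 Finite-Sum NC-SC Problems

**Hard instance construction.** Write $F_d(x,y/\sqrt n)=C(x,y)+R(x,y)$, with a coupling part and a separable part given by

$$C(x,y)=\frac{\langle y,Bx\rangle}{2\sqrt n}-mx_1,\qquad R(x,y)=-\frac{\|y\|^2}{2nm^2}-\sum_{i=1}^d\psi(x_i).$$

Now let $z$ consist of $n$ blocks $z^{(k)}=(x^{(k)},y^{(k)})\in\mathbb R^d\times\mathbb R^d$, and set

$$\bar f_k(z)=nC(z^{(k)})+\sum_{l=1}^nR(z^{(l)}),\qquad \bar f(z)=\frac1n\sum_{k=1}^n\bar f_k(z)=\sum_{k=1}^nF_d\Big(x^{(k)},\frac{y^{(k)}}{\sqrt n}\Big).\tag{4}$$

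Let $\bar\Phi$ be the primal function of $\bar f$. Again $y^*(0)=0$.

**Lemma 3 (Properties of $\bar f$).**

(i) *The family $\{\bar f_k\}$ is $2$-averaged smooth, and $\bar f$ is $(nm^2)^{-1}$-strongly concave in $y$.*

(ii) *$\bar\Phi(0)-\inf\bar\Phi\le8nd$. If $x^{(k)}_d=0$ for at least $n/2$ indices $k$, then $\|\nabla\bar\Phi(x)\|^2>nm/16$.*

(iii) *Under (1), block $k$ of $z^t$ lies in $\mathcal Z_{t_k}$, where $t_k=|\{s<t:k_s=k\}|$.*

**Theorem 2 (Lower bound for averaged smooth finite sums).** *Let $n\ge1$, $L\ge2n\mu>0$, $\Delta>0$ and $0<\epsilon^2\le\sqrt{\kappa/n}\,\Delta L/725$. There is an $L$-averaged smooth family $\{f_k\}_{k=1}^n$, with mean $f\in\mathcal F^{L,\mu,\Delta}_{\rm NCSC}$ and $y^*(0)=0$, such that every run of every linear-span algorithm using the incremental oracle satisfies*

$$T_\epsilon(f,\mathtt A)\ge\max\Big\{n,\ \frac{\sqrt{n\kappa}\,\Delta L}{725\,\epsilon^2}\Big\}.$$

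*In particular, $\mathrm{Compl}_\epsilon=\Omega(n+\sqrt{n\kappa}\Delta L\epsilon^{-2})$.*

**Remark 2 (Strength and tightness).** Theorem 3.2 of [13] has the same condition $L\ge2n\mu$. One of its accuracy conditions simplifies to $\epsilon^2\le\Delta L/64000$, which implies ours. The dependence on $\kappa$ is tight up to logarithms, while the sharp power of $n$ in this regime is $n^{3/4}$ [13, 16].

## 4 Conclusion

Both lower bounds of [13] follow from the piecewise quadratic function (2). Because the ramp $\sigma$ is nonnegative, the gradient bound needs no information about how $x$ passes from large values to zero. It uses only the first coordinate below the threshold.

## Appendix A Proofs of the NC-SC Lower Bounds

### A.1 General NC-SC Lower Bound

#### A.1.1 Proof of Lemma 1

With $\sigma$ applied coordinatewise and $e_1$ the first unit vector,

$$\nabla_xF_d=\tfrac12B^\top y-me_1-\sigma(x),\qquad \nabla_yF_d=\tfrac12Bx-m^{-2}y .$$

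Part (i) follows because $\|B\|\le1+q\le2$, $\sigma$ is $1$-Lipschitz and $m\ge1$.

For (ii), the only products of distinct variables in (2) are $x_iy_i$ and $y_ix_{i+1}$, which join neighbors in our ordering. Since $\sigma(0)=0$, the partial derivative at any position other than the first vanishes whenever that coordinate and its neighbors vanish. For $z\in\mathcal Z_t$, this holds at every position after $t+1$. ∎

#### A.1.2 Proof of Lemma 2

(i) Let $j$ be the first index with $x_j<1$. It exists because $x_d=0$. Put $w_i=q^{|i-j|}$ for $1\le i\le d$. By (3),

$$-\langle w,\nabla\Phi_d(x)\rangle=mw_1+\sum_{i=1}^dw_i\sigma(x_i)-\frac{m^2}{4}\langle Bw,Bx\rangle.\tag{5}$$

We have $\sigma(x_i)=1$ for $i<j$, and $\sigma\ge0$ everywhere. Since $q/(1-q)=m$,

$$mw_1+\sum_{i=1}^dw_i\sigma(x_i)\ \ge\ mq^{j-1}+\sum_{l=1}^{j-1}q^l\ =\ m .$$

Next, $(Bw)_i=0$ for $i<j$, and $(Bw)_i=(1-q^2)q^{i-j}$ for $j\le i<d$. Also $(Bx)_d=x_d=0$. The last inner product in (5) therefore telescopes:

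$$\langle Bw,Bx\rangle=(1-q^2)\sum_{i=j}^{d-1}\big(q^{i-j}x_i-q^{i+1-j}x_{i+1}\big)=(1-q^2)\,x_j<\frac2m .$$

The inequality uses $x_j<1$ and $0<1-q^2\le2(1-q)<2/m$. Hence (5) is greater than $m/2$. Finally,

$$\|w\|^2\le1+\frac{2q^2}{1-q^2}=1+\frac{2m^2}{2m+1}\le2m ,$$

so Cauchy–Schwarz gives $\|\nabla\Phi_d(x)\|^2>(m/2)^2/(2m)=m/8$.

(ii) For any $x\in\mathbb R^d$, the triangle inequality gives

$$\|Bx\|_1\ge\sum_{i=1}^d\big(|x_i|-q|x_{i+1}|\big)=\frac{m|x_1|+\|x\|_1}{m+1}.$$

Put $r=mBx$. Since $\psi(t)\le|t|$ and $m+1\le2m$, we obtain $mx_1+\sum_i\psi(x_i)\le2\|r\|_1$. Therefore

$$\Phi_d(x)\ge\sum_{i=1}^d\Big(\frac{r_i^2}{8}-2|r_i|\Big)\ge-8d ,$$

while $\Phi_d(0)=0$. ∎

#### A.1.3 Proof of Theorem 1

Set

$$m=\sqrt\kappa,\qquad \eta^2=\frac{8\epsilon^2}{mL^2},\qquad D=\frac{m\Delta L}{64\epsilon^2}\ge2,\qquad d=\lfloor D\rfloor,$$

and let $f(z)=L\eta^2F_d(z/\eta)$. Then $\nabla f(z)=L\eta\nabla F_d(z/\eta)$ and $\Phi(x)=L\eta^2\Phi_d(x/\eta)$.

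By Lemma 1(i), $f$ is $L$-smooth and strongly concave in $y$ with parameter $L/m^2=\mu$. By Lemma 2(ii), its initial gap is at most $8dL\eta^2=\Delta d/D\le\Delta$. Thus $f\in\mathcal F^{L,\mu,\Delta}_{\rm NCSC}$.

By (1), Lemma 1(ii) and induction, $z^t\in\mathcal Z_t$ for all $t$. For $t\le2d-2$ we therefore have $x^t_d=0$, and Lemma 2(i) gives

$$\|\nabla\Phi(x^t)\|^2>L^2\eta^2m/8=\epsilon^2 .$$

Since $d\ge2$, it follows that $T_\epsilon\ge2d-1\ge d+1>D$. ∎

### A.2 Averaged Smooth Finite-Sum NC-SC Lower Bound

#### A.2.1 Proof of Lemma 3

(i) In the Euclidean norm, $n\nabla C$ is $\sqrt n$-Lipschitz and $\nabla R$ is $1$-Lipschitz. Hence, for any $z$ and $h$,

$$\|\nabla\bar f_k(z+h)-\nabla\bar f_k(z)\|^2\le2n\|h^{(k)}\|^2+2\|h\|^2 .$$

The average of the right side over $k$ is $4\|h\|^2$. The strong concavity parameter follows from (4) and Lemma 1(i).

(ii) Maximizing (4) block by block gives $\bar\Phi(x)=\sum_k\Phi_d(x^{(k)})$. Gaps and squared gradient norms add over blocks, so both claims follow from Lemma 2.

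(iii) Since $R$ is separable and $\sigma(0)=0$, the map $\nabla R$ sends each $\mathcal Z_s$ into itself. The map $\nabla C$ sends $\mathcal Z_s$ into $\mathcal Z_{s+1}$, as in Lemma 1(ii). A call to $\bar f_k$ therefore advances block $k$ by at most one position and advances no other block. The claim follows from (1) by induction on $t$. ∎

#### A.2.2 Proof of Theorem 2

Set

$$m=\sqrt{\frac{\kappa}{2n}}\ge1,\qquad \eta^2=\frac{64\epsilon^2}{nmL^2},\qquad D=\frac{m\Delta L}{256\epsilon^2},\qquad d=\lfloor D\rfloor .$$

Because $512\sqrt2<725$, the hypothesis on $\epsilon$ gives $D\ge2$. Let $f_k(z)=\frac L2\eta^2\bar f_k(z/\eta)$, so that $\Phi(x)=\frac L2\eta^2\bar\Phi(x/\eta)$.

By Lemma 3(i), the family is $L$-averaged smooth, and its mean $f$ is strongly concave in $y$ with parameter $L/(2nm^2)=\mu$. By Lemma 3(ii), the initial gap is at most $4ndL\eta^2=\Delta d/D\le\Delta$. Thus $f\in\mathcal F^{L,\mu,\Delta}_{\rm NCSC}$.

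Suppose $t\le n(2d-1)/2$. In the first $t$ calls, at most $n/2$ components are queried $2d-1$ or more times. Rescaling does not change supports, so by Lemma 3(iii) at least $n/2$ blocks of $x^t$ have last coordinate zero. Lemma 3(ii) then gives

$$\|\nabla\Phi(x^t)\|^2>\frac{L^2\eta^2}{4}\cdot\frac{nm}{16}=\epsilon^2 .$$

Consequently,

$$T_\epsilon>\frac{n(2d-1)}{2}\ge\frac{nD}{2}\ge\max\Big\{n,\ \frac{\sqrt{n\kappa}\,\Delta L}{725\,\epsilon^2}\Big\}.\qquad∎$$
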